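\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\inter}{int}
\newcommand{\D}{\mathcal{D}}
\newcommand{\yes}{$\checkmark$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\bf Voting with Partial Orders without Symmetry Axioms: Weighted Plurality Rules and Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Endriss and Fioravanti characterised the Plurality Class of voting rules for partial orders by Anonymity, Neutrality, Reinforcement, Continuity, Partial Faithfulness, and T-Congruity. We show that the last four axioms alone leave two possibilities. Either the rule is a scoring rule that gives points only to top alternatives, or the highest-numbered voter present can never be outvoted. Here Continuity is required only for copies of a profile that keep its voters in their original order. Hence Anonymity can be weakened to Non-Dictatorship in the characterisation, and it can be deleted if Continuity is required for every order. We prove analogous results for the Anti-Plurality Class. We also show that Neutrality, Reinforcement, Continuity, and Non-Dictatorship characterise the non-constant positional scoring rules.
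\end{abstract}

\section{Introduction}\label{sec:intro}

We study elections in which a variable set of voters chooses among finitely many alternatives, and in which a ballot may be any strict partial order. Such a ballot can have several undominated alternatives, so the Plurality rule has many extensions to this setting. \citet{EF} collect them in the \emph{Plurality Class}, which consists of the positional scoring rules under which a voter gives points to her top alternatives only. Their main result (Theorem~2 there) is that a rule lies in this class exactly when it satisfies Anonymity, Neutrality, Reinforcement, Continuity, Partial Faithfulness, and T-Congruity.

The two symmetry axioms enter at the first step of their proof, where they provide the scores. Without Anonymity it is not even clear that a rule counts ballots.

\begin{example}\label{ex:intro}
A club chooses among venues $a$, $b$, and $c$. Members $1$, $2$, and $3$ prefer $a$ to $b$ and have no opinion about $c$. Member~$4$ prefers $b$ to both other venues. If each member gives one point to each of her top venues, then $a$ and $c$ win. If member~$i$ gives $2^i$ points instead, then $b$ wins by $16$ to $14$. Under the second rule, the member with the highest number decides and the others only break ties. As we shall see, this rule satisfies all of the axioms above other than Anonymity, provided the copies of a profile used in Continuity keep its voters in order.
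\end{example}

\noindent
Our main result, Theorem~\ref{thm:plurality}, says that behaviour of this extreme kind is the only alternative to adding up scores. It assumes neither Anonymity nor Neutrality. \emph{A rule satisfying Reinforcement, Continuity, Partial Faithfulness, and T-Congruity is either a scoring rule that rewards only top alternatives, with the same scoring function for all voters, or it is hierarchical.} Under a hierarchical rule, the highest-numbered voter of an electorate can never be outvoted.

The original characterisation therefore remains true when Anonymity is replaced by the requirement that there be a single electorate in which every member can be outvoted. If Continuity holds regardless of the order in which copied voters are numbered, then Anonymity needs no replacement at all. Neutrality serves only to make the scores positional. We prove corresponding results for the Anti-Plurality Class (Theorem~\ref{thm:anti}). The method also strengthens the classical theorem behind these characterisations: Neutrality, Reinforcement, Continuity, and Non-Dictatorship characterise the non-constant positional scoring rules (Theorem~\ref{thm:psr}), for partial orders and also for linear orders.

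That classical theorem, with Anonymity, goes back to \citet{Smith} and \citet{Young75}. \citet{Myerson} extended it to arbitrary finite sets of ballots, and \citet{KT} gave a positional version for incomplete preferences. \citet{Pivato} keeps Anonymity and shows that Reinforcement alone characterises the larger class of balance rules. The characterisations of the Plurality rule for linear orders by \citet{Ching}, \citet{Sekiguchi}, and \citet{Goto} use both symmetry axioms. For some individual rules Anonymity is known to be dispensable. It is absent from the characterisation of the Borda rule by \citet{Young74}. Closer to our concerns, \citet[Remark~2]{Lederer} derives it from the other axioms in his characterisation of Instant Runoff, which include versions of Reinforcement and Continuity. We know of no earlier result that obtains Anonymity from Non-Dictatorship for the whole class of scoring rules, or for the Plurality Class.

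For approval ballots, rules that weight a ballot by its size have been characterised by \citet{AV09}, who introduced the Congruity axiom, and by \citet{BE}. Using different axioms, \citet{MV} characterise a non-neutral version of approval voting, and \citet{AV14} a non-anonymous one. Our theorems also apply to approval ballots.

Section~\ref{sec:model} sets out the model, the rules, and the axioms. Section~\ref{sec:results} analyses Reinforcement and Continuity in the absence of symmetry and then derives the characterisations. Section~\ref{sec:conclusion} summarises them.

\section{The Model}\label{sec:model}

We work in the variable-electorate model of \citet{EF}. Since our rules may depend on the names of the voters, we keep track of these names throughout.

\subsection{Voting with Partial Orders}

There is a finite set $A$ of $m\geq3$ \emph{alternatives}. The set of strict partial orders on $A$ is $\D$, and its members are called \emph{preferences}. The \emph{top} $T(d)$ and the \emph{bottom} $B(d)$ of $d\in\D$ are its sets of maximal and minimal elements. For each $x\in A$ we fix preferences $t_x$ and $\ell_x$ with $T(t_x)=\{x\}$ and $B(\ell_x)=\{x\}$, for instance linear orders.

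An \emph{electorate} is a finite non-empty set $N\subset\mathbb{N}=\{1,2,\ldots\}$, and a \emph{profile} on $N$ is a map $P:N\to\D$. For $i\in N$, the restrictions of $P$ to $\{i\}$ and to $\{j\in N\mid j\geq i\}$ are written $P_i$ and $P_{\geq i}$. The profile in which only $i$ votes, and reports $d$, is $(i:d)$. The union of profiles $P$ and $R$ on disjoint electorates is $P+R$. A \emph{voting rule} $F$ assigns to every profile a non-empty set of \emph{winners} $F(P)\subseteq A$.

\subsection{Specific Classes of Voting Rules}

A \emph{scoring function} $s$ assigns a real number $s_d(x)$ to each $d\in\D$ and $x\in A$. Together with a non-empty set $W\subseteq A$ it induces the rule
\[
F_{s,W}(P)=\argmax_{x\in W}\sum_{i\in N}s_{P(i)}(x).
\]
We write $F_s$ for $F_{s,A}$. The function $s$, and the rule $F_s$, are \emph{positional} if $s_{\sigma(d)}(\sigma(x))=s_d(x)$ for all $d$, $x$, and permutations $\sigma$ of~$A$.

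\begin{definition}\label{def:plurality}
The \textbf{Weighted Plurality Class} consists of the rules $F_s$ such that, for each $d\in\D$, the function $s_d$ is non-negative, vanishes outside $T(d)$, and is not identically zero if $T(d)\neq A$. The \textbf{Plurality Class} is obtained by also requiring $s$ to be positional.
\end{definition}

\begin{definition}\label{def:anti}
The \textbf{Weighted Anti-Plurality Class} consists of the rules $F_{s,W}$ such that, for each $d\in\D$, the restriction of $s_d$ to $W$ is non-positive, vanishes outside $B(d)$, and is non-constant if $B(d)\subseteq W$ and $B(d)\neq A$. The \textbf{Anti-Plurality Class} is obtained by also requiring that $W=A$ and that $s$ be positional.
\end{definition}

\noindent
The two positional classes are those of \citet{EF}, with scores normalised by additive shifts.\footnote{Their strictness conditions are understood to be void for the empty order, whose top and bottom are both~$A$.} In the weighted classes, scores may depend on the names of the alternatives, but never on those of the voters.

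\begin{definition}
A rule $F$ is \textbf{hierarchical} if $\bigcap_{i\in N}F(P_{\geq i})\neq\emptyset$ for every electorate $N$ and every profile $P$ on~$N$.
\end{definition}

\noindent
That is, if the voters arrive in decreasing order of their numbers, then some alternative wins at every stage. In particular, $F(P)$ contains an alternative that voter $\max N$ would elect on her own.

\subsection{Axioms}

\begin{axiom}[Anonymity]
$F(P)$ depends only on how many voters report each preference in~$P$.
\end{axiom}

\begin{axiom}[Neutrality]
$F(\sigma(P))=\sigma(F(P))$ for all profiles $P$ and permutations $\sigma$ of~$A$.
\end{axiom}

\begin{axiom}[Reinforcement]
If $P$ and $R$ have disjoint electorates and $F(P)\cap F(R)\neq\emptyset$, then $F(P+R)=F(P)\cap F(R)$.
\end{axiom}

\noindent
Continuity refers to copies of a profile, whose voters need names. \citet{EF} give them the smallest unused numbers, and so do we. Let $P$, on $N$, and $R$ have disjoint electorates. We form $kP+R$ from $P+R$ by adding $k-1$ further copies of $P$, one after another. Each copy occupies the $|N|$ smallest numbers still free, with its voters in the same order as in~$P$.\footnote{One could also rename all $k$ copies and leave $N$ vacant. Given Reinforcement, that version of Continuity implies ours, as one sees by adding $P$ back.}

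\begin{axiom}[Continuity]
If $P$ and $R$ have disjoint electorates, then $F(kP+R)\subseteq F(P)$ for all sufficiently large~$k$.
\end{axiom}

\noindent
The original formulation does not spell out the order within a copy. If it is read as saying that this order is immaterial, one obtains a stronger axiom. We treat both readings, which coincide for anonymous rules.

\begin{axiom}[Order-Free Continuity]
For all $P$ and $R$ as above and every enumeration of $N$, the conclusion of Continuity holds when the voters of each new copy are numbered according to that enumeration.
\end{axiom}

\noindent
Every rule $F_{s,W}$ satisfies Anonymity, Reinforcement, and both forms of Continuity. The next four axioms are also taken from \citet{EF}. In the last two, $P$ and $R$ have disjoint electorates.

\begin{axiom}[Partial Faithfulness]
$F(i:d)\subseteq T(d)$ for all $i$ and~$d$.
\end{axiom}

\begin{axiom}[Partial Averseness]
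$B(d)\nsubseteq F(i:d)$ for all $i$ and all $d$ with $B(d)\neq A$.
\end{axiom}

\begin{axiom}[T-Congruity]
If $x\notin F(P)$ and no voter in $R$ has $x$ in her top, then $x\notin F(P+R)$.
\end{axiom}

\begin{axiom}[B-Congruity]
If $x\in F(P)$ and no voter in $R$ has $x$ in her bottom, then $x\in F(P+R)$.
\end{axiom}

\noindent
Finally, voter $i$ is \emph{outvoted} in $P$ if $F(P)\cap F(P_i)=\emptyset$. The following axiom is in the spirit of the non-dictatorship condition of \citet{DS} for rules that allow ties.

\begin{axiom}[Non-Dictatorship]
There is at least one electorate $N$ such that each $i\in N$ is outvoted in some profile on~$N$.
\end{axiom}

\noindent
Every hierarchical rule violates Non-Dictatorship.

\section{Results}\label{sec:results}

We first develop consequences of Reinforcement and Continuity that need no symmetry, and apply them to positional scoring rules. We then turn to the Plurality and Anti-Plurality Classes. The use of convex cones and separating hyperplanes follows \citet{Young75}. The difficulty here is that, without Anonymity, the cones of different alternatives may overlap.

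\subsection{Positional Scoring Rules}\label{sec:general}

A \emph{word} is a finite sequence of preferences. We write $|w|$ for the length of $w$, $vw$ for concatenation, and $w^j$ for $j$ repetitions. A \emph{shuffle} of several words interleaves them while keeping the order within each. A profile is a \emph{placement} of the word obtained by listing its ballots in increasing order of the voters. The placement of $w$ on $\{1,\ldots,|w|\}$ is $[w]$. If a placement $P$ of $p$ is a proper subprofile of $[z]$, then Continuity gives
\begin{equation}\label{eq:cont}
F([zp^j])\subseteq F(P)\quad\text{for all large }j.
\end{equation}
The phrases \emph{sufficiently remote} and \emph{arbitrarily remote} refer to profiles whose lowest-numbered voter has a sufficiently large, or arbitrarily large, number.

Given $F$, let $W$ be the set of alternatives that win in at least one profile. Call $F$ \emph{regular} if it satisfies Reinforcement and Continuity and each $x\in W$ is the unique winner of arbitrarily remote profiles. \textbf{In all lemmas below that concern $F$, we assume that $F$ is regular.} For a non-empty word $p$, define
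\[
G(p)=\bigcap\{\,F(P)\mid P\text{ is a placement of }p\,\}.
\]

\begin{lemma}\label{lem:words}
Let $p$, $q$, and $r$ be non-empty words.
\begin{enumerate}
\item[(a)] $F(P)=G(p)$ for all sufficiently remote placements $P$ of~$p$.
\item[(b)] If $G(p)\cap G(q)\neq\emptyset$, then $G(w)=G(p)\cap G(q)$ for every shuffle $w$ of $p$ and~$q$.
\item[(c)] For every word $z$, we have $G(zp^j)\subseteq G(p)$ for all large~$j$.
\item[(d)] If $x$ wins in some placement of $p$ and $G(r)=\{x\}$, then $G(pr)=\{x\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=|p|$ and $h\geq0$. For $k\geq0$, let $Q^k$ be the placement of $p$ on $\{h+kn+1,\ldots,h+(k+1)n\}$. We claim that any $x$ that wins in every $Q^k$ belongs to $G(p)$.

Let $P$ be any placement of $p$. By regularity, there is a profile $R$, disjoint from $P$, with $F(R)=\{x\}$. Let $u$ be its word. Choose $z_0$ such that $[z_0]$ contains $P+R$, with $|z_0|\geq h$ and $|z_0|\equiv h\pmod n$. By~\eqref{eq:cont}, the word $z=z_0u^{kn}$ satisfies $F([z])=\{x\}$ for some $k$. Each profile $[zp^j]$ is the union of $[z]$ and $j$ of the profiles $Q^0,Q^1,\ldots$, so $x$ wins in it by Reinforcement. Now~\eqref{eq:cont} gives $x\in F(P)$, proving the claim.

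Let $z$ be any word, and suppose that $x$ wins in $[zp^j]$ for infinitely many $j$. Take $h=|z|$. Then $Q^k$ is a proper subprofile of $[zp^{k+2}]$, so $x\in F(Q^k)$ by~\eqref{eq:cont}. The claim gives $x\in G(p)$. As $A$ is finite, $F([zp^j])\subseteq G(p)$ for all large $j$. This proves~(c) and shows that $G$ has non-empty values. In particular, by regularity, each $x\in W$ has a word $r$ with $G(r)=\{x\}$.

Since $h$ was arbitrary, the claim also shows that an alternative outside $G(r)$ loses in arbitrarily remote placements of $r$. For~(d), let $x$ win in the placement $P$ of $p$, and let $y\neq x$. Choose a placement $R$ of $r$ in which $y$ loses and whose voters all come after those of $P$. Since $x$ wins in both profiles, $y\notin F(P+R)$. So $y\notin G(pr)$, and (d) follows.

For~(a), suppose that $x$ wins in arbitrarily remote placements of $p$. In the preceding argument we can then choose $R$ first and put $P$ after it. Thus $G(r)=\{x\}$ implies $G(rp)=\{x\}$, and by induction $G(rp^j)=\{x\}$ for all $j$. By~(c), $x\in G(p)$. As $A$ is finite, this proves~(a). Part~(b) follows by applying Reinforcement to a sufficiently remote placement of~$w$.
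\end{proof}

\noindent
So for remote voters only the order of the ballots matters. The next lemma lets us rearrange this order everywhere except near the two ends of a long word. Let $\nu(w)\in\mathbb{R}^{\D}$ be the vector that counts the occurrences of each preference in $w$. We identify $d\in\D$ with the unit vector $\nu(d)$.

\begin{lemma}\label{lem:shuffle}
Let $w$ and $p$ be non-empty words with $\nu(w)=\nu(p)$. There are a word $u$ and a concatenation $v$ of non-empty suffixes of $w$ such that $up^jv$ is a shuffle of copies of $w$ for every $j\geq0$.
\end{lemma}

\begin{proof}
Let $n=|w|$. We build the shuffle by reading letters from copies of $w$. Take $n$ copies and read their first $0,1,\ldots,n-1$ letters, respectively. This gives $u$. The next unread letters of these copies are exactly the $n$ letters of $w$, so we can read one letter from each copy in an order that spells $p$. One copy is now exhausted, and we replace it with a fresh one. The numbers of letters read are again $0,1,\ldots,n-1$, so the step can be repeated. After $j$ steps, we read the remaining suffixes in decreasing order of length. This gives a word $v$ that does not depend on~$j$.
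\end{proof}

\noindent
We now separate the influence of the ballot counts from that of the end of the word. Let $\Omega$ be the non-negative orthant of $\mathbb{R}^{\D}$. For $x\in W$, let $K_x\subseteq\Omega$ be the closure of the convex cone generated by $\{\nu(w)\mid x\in G(w)\}$. If $G(r)=\{x\}$, then Lemma~\ref{lem:words}(c) gives
\begin{equation}\label{eq:span}
\nu(r)\in K_x\quad\text{and}\quad d+j\nu(r)\in K_x\quad\text{for all }d\in\D\text{ and all large }j.
\end{equation}
So $K_x$ spans $\mathbb{R}^{\D}$. It therefore has non-empty interior in $\mathbb{R}^{\D}$ and is the closure of that interior. A rational point of $\inter K_x$ lies in the generated cone itself. By Carath\'eodory's theorem, it is a non-negative combination of linearly independent generators, and the coefficients must be rational. By Lemma~\ref{lem:words}(b), some positive integer multiple of the point therefore equals $\nu(q)$ for a word $q$ with $x\in G(q)$.

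For a non-empty word $w$, let $E(w)=\bigcup_zG(zw)$, where $z$ ranges over all words, including the empty one. These are the alternatives that can win when the last ballots are $w$. We have
\begin{equation}\label{eq:E}
G(w)\subseteq E(w),\qquad E(zw)\subseteq E(w),\qquad E(v)\cap E(w)\subseteq E(vw).
\end{equation}
The last inclusion holds because $zz'vw$ is a shuffle of $zv$ and $z'w$.

\begin{lemma}\label{lem:split}
Let $w$ be a non-empty word.
\begin{enumerate}
\item[(a)] If $x\in E(w)$ and $\nu(w)\in\inter K_x$, then $G(w)=\{x\}$.
\item[(b)] $G(w)=\{\,x\in E(w)\mid\nu(w)\in K_x\,\}$.
\item[(c)] If $x$ wins in some placement of $w$, then $\nu(w)\in K_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $x\in W$, fix $r$ with $G(r)=\{x\}$.

(a) For a large integer $k$ we have $k\nu(w)-\nu(r)\in\inter K_x$. So there are an integer $h\geq1$ and a word $q$ with $x\in G(q)$ and $\nu(q)=h(k\nu(w)-\nu(r))$. The word $p=qr^h$ then satisfies $G(p)=\{x\}$ and $\nu(p)=\nu(w^{hk})$. Apply Lemma~\ref{lem:shuffle} to $w^{hk}$ and $p$. By Lemma~\ref{lem:words}(b), $G(up^jv)=G(w)$ for all $j$. By~\eqref{eq:E}, $x\in E(v)$, so $x\in G(zv)$ for some~$z$.

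Since $\nu(p)\in\inter\Omega$, every preference occurs in $p$. Hence $z$ is a subsequence of $up^{|z|}$. Let $z'$ be the word that remains when this subsequence is deleted. Then $up^{|z|+j}v$ is a shuffle of $zv$ and $z'p^j$. For large $j$ we have $G(z'p^j)=\{x\}$ by Lemma~\ref{lem:words}(c). Therefore $G(w)=G(up^{|z|+j}v)=\{x\}$.

(b) The inclusion from left to right holds by definition. Conversely, let $x\in E(w)$ and $\nu(w)\in K_x$. Choose $q$ with $x\in G(q)$ and $\nu(q)\in\inter K_x$. For every $j$ we have $x\in E(qw^j)$ and $\nu(qw^j)\in\inter K_x$, so $G(qw^j)=\{x\}$ by~(a). Lemma~\ref{lem:words}(c) gives $x\in G(w)$.

(c) Repeated use of Lemma~\ref{lem:words}(d) gives $G(w^jr)=\{x\}$. So $\nu(w)+\nu(r)/j\in K_x$ for all $j\geq1$, and $K_x$ is closed.
\end{proof}

\noindent
Call $X\subseteq W$ a \emph{shortlist} if there is a non-empty word $w$ with $E(zw)=X$ for all words $z$. If $w$ can be chosen to end in the non-empty word $v$, we call $X$ a \emph{shortlist of $v$}. In that case $X\subseteq E(v)$. Every non-empty $v$ has a shortlist: choose a word $w$ ending in $v$ with $E(w)$ minimal, and use~\eqref{eq:E}.

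\begin{lemma}\label{lem:shortlist}
Let $X$ be a shortlist.
\begin{enumerate}
\item[(a)] The cones $K_x$ with $x\in X$ cover $\Omega$, and $K_x\cap\inter K_y=\emptyset$ for distinct $x,y\in X$.
\item[(b)] If $G(r)=\{x\}$ and $X\subseteq E(r)$, then $x\in X$.
\item[(c)] There are linear functionals $\varphi_{xy}=-\varphi_{yx}$, for distinct $x,y\in X$, such that
\[
K_x=\{\,\xi\in\Omega\mid\varphi_{xy}(\xi)\geq0\text{ for all }y\in X\setminus\{x\}\,\}
\]
for all $x\in X$, and $\varphi_{xy}(\nu(r))>0$ whenever $G(r)=\{x\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E(zw)=X$ for all $z$. Every strictly positive rational vector $\xi$ has a positive multiple of the form $\nu(zw)$. As $\emptyset\neq G(zw)\subseteq X$, it lies in $K_x$ for some $x\in X$. These finitely many closed cones therefore cover $\Omega$. If $\xi\in\inter K_x\cap\inter K_y$ with $x,y\in X$, then Lemma~\ref{lem:split}(a) gives $\{x\}=G(zw)=\{y\}$. So the interiors are pairwise disjoint. This suffices, because each cone is the closure of its interior.

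(b) By~(a), $\nu(r)\in K_y$ for some $y\in X$. Lemma~\ref{lem:split}(b) gives $y\in G(r)$, so $y=x$.

(c) For each pair, choose a non-zero separating functional $\varphi_{xy}=-\varphi_{yx}$ that is non-negative on $K_x$ and non-positive on $K_y$. Suppose that $\xi\in\Omega$ satisfies all the displayed inequalities, and take $\xi_0\in\inter K_x$. For $\varepsilon>0$, every $\varphi_{xy}$ is positive at $\xi+\varepsilon\xi_0$, so this point lies in $K_x$ by~(a). Hence $\xi\in K_x$. Finally, let $G(r)=\{x\}$. If $\varphi_{xy}(\nu(r))=0$, then~\eqref{eq:span} makes $\varphi_{xy}$ non-negative on all of $\Omega$. It then vanishes on $K_y$, which is impossible because $K_y$ has non-empty interior.
\end{proof}

\begin{lemma}\label{lem:cases}
If $W$ is a shortlist, then $F(P)=\{x\in W\mid\nu(p)\in K_x\}$ for every placement $P$ of every non-empty word $p$, so $F$ is anonymous. If all shortlists are singletons, then $F$ is hierarchical.
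\end{lemma}

\begin{proof}
Let $W$ be a shortlist. One inclusion is Lemma~\ref{lem:split}(c). For the other, let $\nu(p)\in K_x$ and choose $q$ with $\nu(q)\in\inter K_x$. Then $\nu(qp^j)$ lies in $\inter K_x$, and hence in no other cone. So $G(qp^j)=\{x\}$ for all $j$, and Lemma~\ref{lem:words}(c) gives $x\in G(p)\subseteq F(P)$.

Now let all shortlists be singletons. For $x\in W$, choose $r$ with $G(r)=\{x\}$. By Lemma~\ref{lem:shortlist}(b), a shortlist of $r$ equals $\{x\}$, and so $K_x=\Omega$ by Lemma~\ref{lem:shortlist}(a). Thus $G=E$ by Lemma~\ref{lem:split}(b). If $P$ is a placement of $p$, then each $P_{\geq i}$ is a placement of a suffix $p'$ of $p$. By~\eqref{eq:E}, $\emptyset\neq G(p)\subseteq G(p')\subseteq F(P_{\geq i})$.
\end{proof}

\noindent
In each of our theorems we shall show that a shortlist with at least two members must be all of $W$, so that one of these two cases applies. The next lemma tells the cases apart.

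\begin{lemma}\label{lem:outvote}
Suppose that $G(d)\neq W$ for some $d\in\D$. If $F$ is anonymous, then it satisfies Non-Dictatorship. If $F$ satisfies Order-Free Continuity, then it is not hierarchical.
\end{lemma}

\begin{proof}
Let $x\in W\setminus G(d)$, so that $x\notin F(i:d)$ for all large $i$. Take $r$ with $G(r)=\{x\}$. By Lemma~\ref{lem:words}, some placement $P$ of some word $dr^j$ has $F(P)=\{x\}$. If $F$ is anonymous, we can permute the ballots of $P$ so that any chosen voter reports $d$, and she is then outvoted. Under Order-Free Continuity, enumerate the voters of $P$ so that one who reports $d$ comes last, and take any $R$ disjoint from $P$. For large $k$, the highest-numbered voter of the resulting profile $kP+R$ reports $d$ and is outvoted.
\end{proof}

\noindent
We use one external result, and only for the next theorem. \citet{Myerson} proved that, for a finite set of ballots on which the permutations of $A$ act, every rule satisfying Anonymity, Neutrality, Reinforcement, and Continuity equals $F_s$ for some real-valued~$s$.

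Whenever $F_s$ is neutral, we may replace $s$ by the positional function
\begin{equation}\label{eq:average}
\bar s_d(x)=\sum_\sigma s_{\sigma(d)}(\sigma(x)).
\end{equation}
Indeed, by Neutrality each summand induces $F_s$, and a sum of functions with the same set of maximisers has that set of maximisers too.

\begin{theorem}\label{thm:psr}
A voting rule that satisfies Neutrality, Reinforcement, and Continuity is a positional scoring rule or is hierarchical. A voting rule satisfies these three axioms and Non-Dictatorship if, and only if, it is a non-constant positional scoring rule.
\end{theorem}

\begin{proof}
Let $F$ satisfy the three axioms. Suppose first that $F$ returns $A$ on all sufficiently remote profiles. Given $P$, choose a long word $z$ such that $[z]$ contains $P$. If voter $i$ reports $d$ in $P$, then Reinforcement and~\eqref{eq:cont} give $F([z])=F([zd^j])\subseteq F(P_i)$ for large $j$. By Reinforcement, $F([z])$ is contained in every $F(P_{\geq i})$. So $F$ is hierarchical.

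Otherwise, there are arbitrarily remote profiles with a loser. Given $x$, take one such profile for each $y\neq x$, with disjoint electorates, and rename its alternatives so that $x$ wins and $y$ loses. Their union has $x$ as its unique winner. So $F$ is regular, with $W=A$.

By Neutrality, the permutation of coordinates $d\mapsto\sigma(d)$ maps $K_x$ onto $K_{\sigma(x)}$. If a shortlist $X$ has at least two members, then Lemma~\ref{lem:shortlist}(a) therefore gives $K_x\cap\inter K_y=\emptyset$ for \emph{all} distinct $x,y\in A$. As the cones of $X$ cover $\Omega$, it follows that $X=A$. By Lemma~\ref{lem:cases}, $F$ is hierarchical or anonymous. In the latter case it is a positional scoring rule, by Myerson's theorem and~\eqref{eq:average}.

Non-Dictatorship excludes the hierarchical rules, among them the constant ones. Conversely, a non-constant positional scoring rule has a loser in some profile $(i:d)$, and hence in $(i:d)$ for every $i$. It is then regular with $W=A$, as shown above, and Lemma~\ref{lem:outvote} gives Non-Dictatorship.
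\end{proof}

\noindent
In this theorem, Order-Free Continuity cannot take the place of Non-Dictatorship. To see this, consider the rule that returns the top of voter~$1$ when she votes, and $A$ otherwise.

\subsection{The Plurality Class}

Without Neutrality we have to construct the scores ourselves. We do so by showing that the functionals $\varphi_{xy}$, suitably scaled, sum to zero around every triple. This way of passing from pairwise comparisons to scores is familiar from \citet{GS}.

\begin{lemma}\label{lem:scores}
Let $W$ be a shortlist, with functionals as in Lemma~\ref{lem:shortlist}(c). Suppose that there are a sign $\eta\in\{1,-1\}$ and preferences $g_x$, for $x\in W$, such that for all distinct $x,y\in W$,
\[
\eta\,\varphi_{xy}(g_x)>0\qquad\text{and}\qquad\varphi_{xy}(g_a)=0\quad\text{for all }a\in W\setminus\{x,y\}.
\]
Then $F=F_{s,W}$ for a scoring function $s$ such that $s_d(x)-s_d(y)$ always has the same sign as $\varphi_{xy}(d)$.
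\end{lemma}

\begin{proof}
We use the following observation twice. Let $(\delta_{xy})_{x,y\in W}$ be an antisymmetric real matrix. Suppose that for every $\mu\in\mathbb{R}^W$ some $x$ satisfies $\delta_{xy}+\mu_x-\mu_y\geq0$ for all $y$. Then there are numbers $\beta_x$ with $\delta_{xy}=\beta_x-\beta_y$.

To see this, take distinct $x,y,a$ and choose $\mu_x,\mu_y,\mu_a$ so that
\[
\delta_{xy}+\mu_x-\mu_y=\delta_{ya}+\mu_y-\mu_a=\delta_{ax}+\mu_a-\mu_x=\theta,
\]
where $\theta=(\delta_{xy}+\delta_{ya}+\delta_{ax})/3$. Make the other coordinates of $\mu$ so small that the alternative given by the hypothesis is one of these three. Its two inequalities within the triple say that $\theta\geq0$ and $-\theta\geq0$. So $\delta$ sums to zero around every triple, and we may take $\beta_x=\delta_{xo}$ for a fixed $o\in W$.

Put $\alpha_{xy}=\eta\,\varphi_{xy}(g_x)>0$. For $\mu\in\mathbb{R}^W$, the point $\xi=\sum_x e^{\eta\mu_x}g_x$ of $\Omega$ satisfies
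\[
\varphi_{xy}(\xi)=\eta\,(\alpha_{xy}e^{\eta\mu_x}-\alpha_{yx}e^{\eta\mu_y}),
\]
which has the same sign as $\eta\log(\alpha_{xy}/\alpha_{yx})+\mu_x-\mu_y$. Since $\xi$ lies in some cone $K_x$, the observation gives $\eta\log(\alpha_{xy}/\alpha_{yx})=\beta_x-\beta_y$. With $\gamma_x=e^{-\eta\beta_x}$, this reads $\gamma_x\alpha_{xy}=\gamma_y\alpha_{yx}$. Divide $\varphi_{xy}$ and $\varphi_{yx}$ by this common positive number. Then $\varphi_{xy}(\gamma_xg_x)=\eta$ and $\varphi_{xy}(\gamma_yg_y)=-\eta$.

Now fix $d\in\D$. For any $\mu$ and large $M$, the point $\xi=d+\sum_x(M+\eta\mu_x)\gamma_xg_x$ lies in $\Omega$, and $\varphi_{xy}(\xi)=\varphi_{xy}(d)+\mu_x-\mu_y$. The observation gives numbers $s_d(x)$ with $\varphi_{xy}(d)=s_d(x)-s_d(y)$. Set $s_d=0$ outside $W$. By Lemmas~\ref{lem:shortlist}(c) and~\ref{lem:cases}, $F=F_{s,W}$.
\end{proof}

\noindent
We can now prove our main result.

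\begin{theorem}\label{thm:plurality}
A voting rule that satisfies Reinforcement, Continuity, Partial Faithfulness, and T-Congruity either belongs to the Weighted Plurality Class or is hierarchical, but not both. Moreover, the following are equivalent for any voting rule $F$.
\begin{enumerate}
\item[(i)] $F$ belongs to the Weighted Plurality Class.
\item[(ii)] $F$ satisfies Reinforcement, Continuity, Partial Faithfulness, T-Congruity, and Non-Dictatorship.
\item[(iii)] $F$ satisfies Reinforcement, Order-Free Continuity, Partial Faithfulness, and T-Congruity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ satisfy the four axioms of the first sentence. By Partial Faithfulness, $F(i:t_x)=\{x\}$ for all $i$. So $F$ is regular, $W=A$, and $G(t_x)=\{x\}$.

Let $x\notin T(d)$. By T-Congruity and Lemma~\ref{lem:words}(a), deleting occurrences of $d$ from a word $w$ with $x\in G(w)$ leaves either the empty word or a word $w'$ with $x\in G(w')$. Hence the linear map that sets the $d$-coordinate to zero sends $K_x$ into itself. By convexity, for $\xi\in\Omega$ and $\lambda\geq0$,
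\begin{equation}\label{eq:delete}
x\notin T(d)\ \text{ and }\ \xi+\lambda d\in K_x\quad\text{imply}\quad\xi\in K_x.
\end{equation}

\smallskip\noindent\textit{Step 1: the signs of the functionals.}
Let $x$ and $y$ be distinct members of a shortlist $X$. By Lemma~\ref{lem:shortlist}(c), $\varphi_{xy}(t_x)>0>\varphi_{xy}(t_y)$. We claim that
\begin{equation}\label{eq:sign}
\varphi_{xy}(d)\leq0\quad\text{whenever }x\notin T(d).
\end{equation}
Choose $\kappa>0$ such that $\xi=t_x+\kappa t_y$ satisfies $\varphi_{xy}(\xi)=0$. For $a\in X\setminus\{x,y\}$ we have $\xi\notin K_a$. Otherwise~\eqref{eq:delete} would give $t_x\in K_a$, although $\varphi_{xa}(t_x)>0$.

Suppose that $x\notin T(d)$ and $\varphi_{xy}(d)>0$. Choose $\lambda>0$ with $\varphi_{xy}(t_y+\lambda d)>0$. For small $\varepsilon>0$, the point $\xi+\varepsilon(t_y+\lambda d)$ still lies outside the closed cones $K_a$ just considered. It lies outside $K_y$ as well, because $\varphi_{xy}$ is positive there. So it lies in $K_x$. By~\eqref{eq:delete}, $\xi+\varepsilon t_y\in K_x$, although $\varphi_{xy}$ is negative at this point. This proves~\eqref{eq:sign}. By antisymmetry, $\varphi_{xy}(t_a)=0$ for every $a\in A\setminus\{x,y\}$.

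\smallskip\noindent\textit{Step 2: the shortlists.}
Let $x$ belong to a shortlist $X$, possibly a singleton. By Step~1 and Lemma~\ref{lem:shortlist}(c), we have $t_a\in K_x$ for $a\notin X$, and $t_y\notin K_x$ for $y\in X\setminus\{x\}$. So $X$ is determined by $x$, and two shortlists that intersect are equal.

Suppose that $X$ contains distinct $x$ and $y$ but omits some $a$. A shortlist of the two-letter word $t_at_y$ is contained in $E(t_y)$. It contains $y$ by Lemma~\ref{lem:shortlist}(b), and hence equals $X$. Thus $x\in G(zt_at_y)$ for some $z$. Deleting the last letter gives $x\in G(zt_a)$, so $x\in E(t_a)$. As $t_a\in K_x$, Lemma~\ref{lem:split}(b) yields $x\in G(t_a)=\{a\}$, a contradiction. So every shortlist is a singleton or equals~$A$.

\smallskip\noindent\textit{Step 3: the scores.}
If $F$ is not hierarchical, then $A$ is a shortlist by Lemma~\ref{lem:cases}. By Step~1, Lemma~\ref{lem:scores} applies with $\eta=1$ and $g_x=t_x$, and gives $F=F_s$. By~\eqref{eq:sign}, every alternative outside $T(d)$ minimises $s_d$. Subtract from each $s_d$ its minimum. Then $s_d$ is non-negative and vanishes outside $T(d)$. If $T(d)\neq A$, it is not identically zero, by Partial Faithfulness. So $F$ belongs to the Weighted Plurality Class.

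\smallskip\noindent\textit{Step 4: the equivalences.}
Since $G(t_x)\neq A$, Lemma~\ref{lem:outvote} applies to every rule satisfying the four axioms. Each of (ii) and~(iii) therefore excludes the hierarchical case and implies~(i).

Conversely, let $F$ satisfy~(i). It satisfies Anonymity, Reinforcement, and both forms of Continuity. Partial Faithfulness is immediate from Definition~\ref{def:plurality}. T-Congruity holds because voters who do not have $x$ in their top add nothing to its score and subtract nothing from any other. By Lemma~\ref{lem:outvote}, $F$ satisfies Non-Dictatorship, and so is not hierarchical.
\end{proof}

\noindent
The operation~\eqref{eq:average} preserves the conditions of Definition~\ref{def:plurality}. So the Plurality Class consists exactly of the neutral rules in the Weighted Plurality Class.

\begin{corollary}\label{cor:plurality}
A voting rule belongs to the Plurality Class if, and only if, it satisfies Neutrality, Reinforcement, Continuity, Partial Faithfulness, T-Congruity, and Non-Dictatorship. If Continuity is replaced by Order-Free Continuity, then Non-Dictatorship can be omitted.
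\end{corollary}

\noindent
Anonymity and Continuity together imply Order-Free Continuity, so this corollary contains Theorem~2 of \citet{EF}. We next check that its first list of axioms cannot be shortened.

\begin{proposition}[Independence of Axioms in Corollary~\ref{cor:plurality}]\label{prop:indep}
None of Neutrality, Reinforcement, Continuity, Partial Faithfulness, T-Congruity, and Non-Dictatorship follows from the other five.
\end{proposition}

\begin{proof}
Let $n_x$ be the number of voters with $x$ in their top. Let $L$, $L'$, and $L''$ be linear orders that begin with $abc$, $bac$, and $cba$, respectively, and agree thereafter. The first five rules below are anonymous, and elect $\{a\}$ in $(L,L,L,L')$ and $\{b\}$ in $(L')$. Hence they satisfy Non-Dictatorship. The other properties that we do not discuss follow directly from the definitions.

\smallskip\noindent\textit{All but Neutrality:} give $a$ the score $2n_a$ and every other $x$ the score $n_x$.

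\smallskip\noindent\textit{All but Reinforcement:} elect every $x$ with $n_x\geq1$ and $n_x\geq\max_yn_y-1$. This rule elects $\{a,b\}$ in $(L,L,L')$, but $\{a\}$ in the union of two such profiles.

\smallskip\noindent\textit{All but Continuity:} maximise $n_x$, and break ties by the number of voters whose top is exactly $\{x\}$. A profile $P$ of two ballots with tops $\{a\}$ and $\{b,c\}$ elects $\{a\}$. If $R$ consists of one ballot $L'$, then $kP+R$ elects $\{b\}$ for all~$k$.

\smallskip\noindent\textit{All but Partial Faithfulness:} maximise the number of voters whose top is exactly $\{x\}$. A single ballot with top $\{b,c\}$ elects all of~$A$.

\smallskip\noindent\textit{All but T-Congruity:} let $s_d(x)$ be the number of alternatives below $x$ in $d$. Under $F_s$, the alternative $b$ loses in $(L,L,L')$ and wins once $L''$ is added.

\smallskip\noindent\textit{All but Non-Dictatorship:} let voter $i$ give $2^i$ points to each of her top alternatives, as in Example~\ref{ex:intro}. This rule compares alternatives lexicographically, starting from the highest-numbered voter. So it is hierarchical and depends only on the word of a profile. For large $k$, the highest-numbered voters of $kP+R$ form a copy of $P$ in the original order, which gives Continuity.
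\end{proof}

\begin{example}
To show that Anonymity is independent of their other axioms, \citet[Proposition~7]{EF} use the rule under which voter~$1$ gives two points to each top alternative and everyone else gives one. This rule is neither anonymous nor hierarchical, so by Theorem~\ref{thm:plurality} it must violate a second axiom. Indeed, let $P=(1:t_a)+(2:t_b)$ and $R=(3:t_b)+(4:t_b)$. Then $P$ elects $\{a\}$, while in $kP+R$ the alternative $b$ beats $a$ by $k+2$ to $k+1$. So Continuity fails.

The last rule in the proof of Proposition~\ref{prop:indep} restores the independence of Anonymity when copies keep their order. Under Order-Free Continuity, Anonymity is not independent.
\end{example}

\subsection{The Anti-Plurality Class}

Without Neutrality, the axioms for the Anti-Plurality Class allow some alternatives never to win. This accounts for the set $W$ in Definition~\ref{def:anti}.

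\begin{theorem}\label{thm:anti}
A voting rule that satisfies Reinforcement, Continuity, Partial Averseness, and B-Congruity either belongs to the Weighted Anti-Plurality Class or is hierarchical, but not both. Moreover, the following are equivalent for any voting rule $F$.
\begin{enumerate}
\item[(i)] $F$ belongs to the Weighted Anti-Plurality Class.
\item[(ii)] $F$ satisfies Reinforcement, Continuity, Partial Averseness, B-Congruity, and Non-Dictatorship.
\item[(iii)] $F$ satisfies Reinforcement, Order-Free Continuity, Partial Averseness, and B-Congruity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ satisfy the four axioms of the first sentence. Suppose that $x$ wins in $R$, that $x\notin B(d)$, and that $i$ does not vote in $R$. By B-Congruity, $x$ wins in $k(i:d)+R$ for every $k$. By Continuity, $x\in F(i:d)$. Thus $W\setminus B(d)\subseteq F(i:d)$ for all large $i$. Together with Partial Averseness, this gives $F(i:\ell_y)=W\setminus\{y\}$ for all $y\in A$ and all large~$i$.

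For $x\in W$, let $r_x$ be a word that lists each $\ell_y$ with $y\in A\setminus\{x\}$ once. By Reinforcement, $x$ is the unique winner of all sufficiently remote placements of $r_x$. So $F$ is regular, and
\[
W\setminus B(d)\subseteq G(d),\qquad G(\ell_y)=W\setminus\{y\},\qquad G(r_x)=\{x\}.
\]

\smallskip\noindent\textit{Step 1: the signs of the functionals.}
Let $x$ and $y$ be distinct members of a shortlist. If $x\notin B(d)$, then $d\in K_x$, so $\varphi_{xy}(d)\geq0$. By antisymmetry, $\varphi_{xy}(\ell_a)=0$ for all $a\in A\setminus\{x,y\}$. Hence $\varphi_{xy}(\ell_x)=\varphi_{xy}(\nu(r_y))$, which is negative by Lemma~\ref{lem:shortlist}(c).

\smallskip\noindent\textit{Step 2: the shortlists.}
Let $X$ be a shortlist with $|X|\geq2$, and let $w$ satisfy $E(zw)=X$ for all $z$. Fix $x\in X$ and let $X'$ be a shortlist of $w\ell_x$. Then $X'=E(zw\ell_x)$ for some $z$, so $X\setminus\{x\}\subseteq X'$ by~\eqref{eq:E}.

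The cones of $X\setminus\{x\}$ miss $\inter K_x$, whereas those of $X'$ cover $\Omega$. So $X'$ contains some $a\notin X\setminus\{x\}$. By Lemma~\ref{lem:shortlist}(a) for $X'$, the set $\inter K_a$ misses the cones of $X\setminus\{x\}$. Since the cones of $X$ cover $\Omega$, we get $K_a\subseteq K_x$. If $a\neq x$, then $\ell_x\in K_a\subseteq K_x$, contrary to Step~1. Therefore $x=a\in X'\subseteq E(\ell_x)$.

Since also $x\in G(\ell_y)$ for $y\neq x$, we have shown that $X\subseteq E(\ell_y)$ for every $y\in A$. By~\eqref{eq:E}, $X\subseteq E(r_a)$ for every $a\in W$. Lemma~\ref{lem:shortlist}(b) now gives $X=W$.

\smallskip\noindent\textit{Step 3: the scores.}
If $F$ is not hierarchical, then $W$ is a shortlist by Lemma~\ref{lem:cases}. Lemma~\ref{lem:scores}, with $\eta=-1$ and $g_x=\ell_x$, gives $F=F_{s,W}$. By Step~1, every member of $W\setminus B(d)$ maximises $s_d$ on $W$. After subtracting this maximum, $s_d$ is non-positive on $W$ and vanishes on $W\setminus B(d)$. If $B(d)\subseteq W$ and $B(d)\neq A$, then Partial Averseness prevents $s_d$ from being constant on $W$. So $F$ belongs to the Weighted Anti-Plurality Class.

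\smallskip\noindent\textit{Step 4: the equivalences.}
Since $G(\ell_x)\neq W$ for $x\in W$, Lemma~\ref{lem:outvote} applies to every rule satisfying the four axioms. So each of (ii) and~(iii) implies~(i).

Conversely, let $F=F_{s,W}$ be as in Definition~\ref{def:anti}. It satisfies Anonymity, Reinforcement, and both forms of Continuity. B-Congruity holds because voters who do not have a winner $x$ in their bottom leave its score unchanged and raise no score in $W$. For Partial Averseness, let $B(d)\neq A$. If $B(d)\nsubseteq W$, there is nothing to prove. Otherwise, some member of $W$ does not maximise $s_d$ on $W$. It loses in $(i:d)$, and its score is negative, so it lies in $B(d)$. Finally, by Lemma~\ref{lem:outvote}, $F$ satisfies Non-Dictatorship, and so is not hierarchical.
\end{proof}

\noindent
For a neutral rule we have $W=A$, and~\eqref{eq:average} then preserves the conditions of Definition~\ref{def:anti}. This gives a strengthening of Theorem~9 of \citet{EF}.

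\begin{corollary}\label{cor:anti}
A voting rule belongs to the Anti-Plurality Class if, and only if, it satisfies Neutrality, Reinforcement, Continuity, Partial Averseness, B-Congruity, and Non-Dictatorship. If Continuity is replaced by Order-Free Continuity, then Non-Dictatorship can be omitted.
\end{corollary}

\subsection{Applications to Approval Voting and Linear Orders}

A characterisation need not carry over to a smaller domain, but our proofs use little about $\D$. The lemmas need only that it is finite. Theorem~\ref{thm:plurality} needs the preferences $t_x$, Theorem~\ref{thm:anti} needs the preferences $\ell_x$, and the characterisations involving Neutrality need $\D$ to be closed under renaming alternatives. So our three theorems and their corollaries hold, with the same proofs, on every set of partial orders with these features.

One such set consists of the \emph{approval ballots}. For each non-empty proper subset $S$ of $A$, it contains the order that puts every member of $S$ above every non-member and makes no other comparison. On this domain, a positional score for an approved alternative depends only on $|S|$. Corollary~\ref{cor:plurality} thus takes the following form.

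\begin{corollary}\label{cor:approval}
A voting rule for approval ballots satisfies Neutrality, Reinforcement, Continuity, Partial Faithfulness, T-Congruity, and Non-Dictatorship if, and only if, there are $\omega_1,\ldots,\omega_{m-1}>0$ such that it is the scoring rule under which a voter approving $S$ gives $\omega_{|S|}$ points to each member of $S$ and none to the rest.
\end{corollary}

\noindent
Another such set consists of the linear orders. There, Theorem~\ref{thm:psr} replaces Anonymity by Non-Dictatorship in the characterisation of scoring rules by \citet{Young75}, with only the constant rule being lost.

\begin{corollary}\label{cor:linear}
A voting rule for linear orders satisfies Neutrality, Reinforcement, Continuity, and Non-Dictatorship if, and only if, it is a non-constant positional scoring rule. Among these rules, Plurality is the only one satisfying Partial Faithfulness and T-Congruity, and Anti-Plurality is the only one satisfying Partial Averseness and B-Congruity.
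\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The additive form of the rules in the Plurality and Anti-Plurality Classes does not depend on symmetry assumptions. Unless a rule is hierarchical, the other four axioms of each characterisation already force it to add up scores and to treat all voters alike. Table~\ref{tab:results} lists our characterisations for partial orders. A check mark in parentheses means that Non-Dictatorship can be omitted when Continuity is taken in its order-free form.

\begin{table}[ht]
\centering
\caption{The characterisations. None of them assumes Anonymity.}
\label{tab:results}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccccc}
\toprule
 & & & Non- & & P.F.\ and & P.Av.\ and \\
Class & Reinf. & Cont. & Dict. & Neutr. & T-Congr. & B-Congr. \\
\midrule
Non-constant positional (Thm.~\ref{thm:psr}) & \yes & \yes & \yes & \yes & & \\
Weighted Plurality (Thm.~\ref{thm:plurality}) & \yes & \yes & (\yes) & & \yes & \\
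Plurality (Cor.~\ref{cor:plurality}) & \yes & \yes & (\yes) & \yes & \yes & \\
Weighted Anti-Plurality (Thm.~\ref{thm:anti}) & \yes & \yes & (\yes) & & & \yes \\
Anti-Plurality (Cor.~\ref{cor:anti}) & \yes & \yes & (\yes) & \yes & & \yes \\
\bottomrule
\end{tabular}
\end{table}

Two questions remain open. We have not described explicitly which hierarchical rules satisfy the axioms. Also, our proofs use the convention that copied voters receive the smallest unused numbers. If Continuity asked only for \emph{some} suitable naming of the copies, further rules would qualify, such as the one that counts the tops of even-numbered voters twice. It would be interesting to characterise the resulting class.

\end{document}
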